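# Private Budgets, Inequality and the Price of Anarchy in Large Online Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Lev and Strangway studied vendors who compete in prices for a buyer with a publicly known budget. They found equilibria that lose a factor linear in the number of vendors. We study the same game when the vendors know only the distribution of the budget or, equivalently, serve a population whose budgets differ.

Suppose that the valuation is monotone submodular, production is free, and the budget has a density of bounded variation. We prove that in large markets, where each item carries a vanishing share of the total value, the price of anarchy lies between $1/(1-G)$ and $12/(1-G)$. Here $G$ is the Gini coefficient of the budget distribution. The upper bound covers all coarse correlated equilibria. For the lower bound, we show that with many identical items every mixed Nash equilibrium loses a fraction of the welfare tending to exactly $G$.

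Thus an arbitrarily small uniform perturbation of the budget makes the large-market price of anarchy constant. In contrast, it remains unbounded for every budget distribution with finite support. We also bound the value bought when vendors have costs, and give a polylogarithmic bound for small multi-item vendors facing buyers with different valuations of equal total value.

**Keywords:** pricing, private budgets, price of anarchy, Gini coefficient

## 1 Introduction

An online vendor may know a great deal about what a customer likes and still not know how much she can spend. Even a vendor who knows every customer's budget usually posts one price for all of them. In both cases, prices are set against a distribution of budgets. We ask how well competition works in such a market.

The question comes from a sharp contrast in the literature. In the game of Babaioff, Nisan and Paes Leme [2], each vendor prices one item and a buyer takes her favorite bundle. With a submodular buyer and no costs, every pure equilibrium is efficient. Borodin, Lev and Strangway [5] gave the buyer a known budget, and the price of anarchy became linear in the number of vendors. One vendor can ask for exactly the whole budget, leaving no room for anyone else at any positive price. They also showed by example that disclosing a budget can hurt the buyer. As the eventual goal, they named a model with multi-item vendors and many buyers with differing valuations and budgets.

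It is not clear that hiding the budget should help. A budgeted buyer solves a knapsack problem, so her demand violates gross substitutes even when her valuation is additive. Moreover, differences in budgets create a new inefficiency, since a vendor may prefer to serve only the rich.

We show that in large submodular markets with continuously distributed budgets, this second effect is the only one that matters, up to a constant factor. It is measured by the standard index of inequality.

### 1.1 Our Contributions

We begin with additive valuations and no costs. For every budget distribution with finite support, the linear loss of [5] persists (Theorem 1). For every atomless distribution with finite mean, all mixed Nash equilibria of a market with $n$ identical items obtain a $1-G+o(1)$ fraction of the optimal welfare (Theorem 2).

Our main result, Theorem 3, matches this for all monotone submodular valuations. Suppose the budget has a density of bounded variation and there are no costs. Then the welfare $W$ of every coarse correlated equilibrium satisfies

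$$\frac{W}{v(N)}\;\ge\;\frac{1-G}{12}-\sqrt{\frac{\varphi\, m}{v(N)}}.$$

Here $v(N)$ is the value of all the items, $m$ is the largest value of a single item, and $\varphi$ depends only on the budget distribution. This determines the large-market price of anarchy within a factor of 12, separately for each such distribution. No hazard rate or tail condition is needed beyond a finite mean. The theorem has a version with production costs, which bounds the value bought. It fails for XOS valuations.

We next drop the assumption that items are small. Let the budget be uniform on $[1-\sigma,1]$ with $\sigma\le 1/2$, and let each item be always affordable at cost. The worst ratio between the optimal surplus and the value bought is then $\Theta(\min\{n,1/\sigma\})$ (Theorem 4). The lower bound uses costs.

Finally, we treat multi-item vendors without costs, facing buyers who differ in both valuation and budget. We assume that valuations are submodular, independent of budgets, and agree on $v(N)$. If each vendor's inventory is worth an $o(1/\log^3 n)$ share of $v(N)$, the price of anarchy is $O(\log^2 n/(1-G))$ for each budget density of bounded variation (Theorem 5).

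### 1.2 Previous Work

Lev et al. [12] extended [2] to multi-item vendors without budgets and obtained logarithmic bounds for pure equilibria. Borodin and Rakheja [6] studied market clearing with several buyers, leaving budgets largely open. For divisible goods and several budgeted buyers, Chaudhury et al. [7, 8] showed that pure equilibria often fail to exist. This is one reason we allow mixed and correlated play.

The closest positive result is that of Bhawalkar et al. [4]. They observed the same bad equilibrium for a buyer who optimizes exactly, and avoided it by committing her to a greedy rule. For additive values under a matroid constraint and small costs, their rule obtains about half of the optimum in pure equilibrium. Anagnostides et al. [1] design budgeted payment rules with constant price of anarchy for submodular values. In our setting nothing is designed: each buyer takes her best affordable bundle at the posted prices. We know of no earlier welfare guarantee better than linear for such a buyer when her budget binds.

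Several ingredients come from elsewhere. Swinkels [17] and Feldman et al. [10] showed that noise can make large auctions efficient. Our upper bounds sum fixed deviations, as in the smoothness framework [18]. The deviations use markups proportional to marginal contributions, as in budget-feasible procurement [16], and in Section 6 a random uniform price [3].

The equal-revenue price dispersion behind Theorem 2 is familiar from Prescott [14] and Dana [9]. Foellmi and Zweimüller [11] show how inequality leads a continuum of monopolists to exclude poor consumers. We claim no novelty for that economic mechanism. Our contribution is to show that it controls all equilibria of large finite markets with arbitrary submodular demand.

## 2 Preliminaries

There is a set $N$ of $n$ vendors. Until Section 6, vendor $i$ offers one item, also called $i$. It pays a cost $c_i\ge0$ when the item is sold, and posts a price $p_i\ge c_i$. For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$.

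### 2.1 The Buyer

Unless stated otherwise, the valuation $v:2^N\to\mathbb R_{\ge0}$ is monotone and submodular, with $v(\emptyset)=0$. We write $v(T\mid S)=v(S\cup T)-v(S)$. A buyer with budget $b$ obtains utility

$$U(b,\mathbf p)=\max\{v(S)-p(S):\ p(S)\le b\}.$$

She buys a maximizer $X(b,\mathbf p)$, selected by an arbitrary measurable rule. We write $U(b)$ when the prices are fixed. This function is nondecreasing. Put

$$\mathrm{OPT}(b)=U(b,\mathbf c),\qquad m=\max_i\ \max\{0,\ v(\{i\})-c_i\}.$$

Without costs, $\mathrm{OPT}(b)=v(N)$ for all $b\ge0$.

The budget is a random variable $B\ge0$ with distribution $F$ and mean $0<\mu<\infty$. Let $\bar F(b)=\Pr[B\ge b]$, and let $B'$ be an independent copy of $B$. The *Gini coefficient* is $G=\mathbb E|B-B'|/(2\mu)$. It lies in $[0,1)$ and satisfies

$$\mu(1-G)=\mathbb E\min\{B,B'\}=\int_0^\infty \bar F(b)^2\,db. \tag{1}$$

**Definition 1.** The distribution $F$ is *diffuse* if it has a density $f$, equal to zero on the negative axis, whose total variation $D$ over $\mathbb R$ is finite. We then put $\varphi=\mu D$.

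Every bounded unimodal density qualifies, as does every finite mixture of them. We always have $\varphi\ge1$, because $D\ge2\sup f$ and $\mu\ge1/(2\sup f)$. An exponential budget has $G=1/2$ and $\varphi=2$. A budget uniform on $[1-\sigma,1]$ has $G=\sigma/(6-3\sigma)$ and $\varphi\le2/\sigma$.

### 2.2 Vendor Utility and Equilibrium

The vendors know $v$, $\mathbf c$ and $F$. The payoff of vendor $i$ is $(p_i-c_i)\Pr[i\in X(B,\mathbf p)]$. This is also its profit per customer in a population with budgets distributed as $F$, when supply is unlimited.

A *coarse correlated equilibrium* (CCE) is a random price vector, independent of $B$, such that no vendor gains in expectation by switching to a fixed price. Pure Nash equilibria (PNE) and mixed Nash equilibria are special cases.

For a given CCE, let $R$ be the vendors' total expected profit, and put

$$W=\mathbb E\,v(X(B,\mathbf p)),\qquad u(b)=\mathbb E_{\mathbf p}\,U(b,\mathbf p),\qquad \bar U=\mathbb E\,u(B).$$

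Profits are at most payments, and payments are at most the budget. Hence

$$R\le\mu,\qquad R+\bar U\le W. \tag{2}$$

Without costs, $W$ is the social welfare. As in [2], and unlike [5], it includes items obtained for free.

**Definition 2.** The *large-market price of anarchy* $\mathrm{PoA}_\infty(F)$ is the limit, as $\eta\to0$, of the supremum of $v(N)/W$ over all CCE of all zero-cost submodular markets with $0<m\le\eta\,v(N)$.

Our upper bounds hold for every tie-breaking rule. For one natural rule, equilibria always exist.

**Lemma 1.** *Suppose $F$ is atomless, and the buyer breaks ties first toward larger total vendor profit and then by a fixed order. Then a mixed Nash equilibrium exists. The same holds in the model of Section 6.*

*Proof.* Take $P$ larger than all costs and values. Items priced at $P$ or more are never bought, so we may restrict $p_i$ to $[c_i,P]$.

By Reny [15, Section 5] and Monteiro and Page [13], a game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium under two conditions:

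1. The sum of the payoffs is upper semicontinuous.
2. For each player, strategy $s$ and $\varepsilon>0$, there is a strategy $s'$ with the following property. Every opposing profile $y$ has a neighborhood in which $s'$ earns at least the payoff of $(s,y)$ minus $\varepsilon$.

For the first condition, let $\mathbf p^k\to\mathbf p$. Almost surely $B$ differs from every $p(S)$, so the family of affordable bundles is eventually that of $\mathbf p$. Any bundle chosen infinitely often is then optimal at $\mathbf p$. The tie-breaking rule and Fatou's lemma give the condition.

For the second, let a vendor multiply its markups $p_i-c_i$ by $1-\alpha$, and let the other prices move by at most $\alpha^2$ in total. Since $\bar F$ is uniformly continuous, the affordable family is unchanged with probability $1-o(1)$ as $\alpha\to0$, uniformly in $\mathbf p$. On this event, let $\pi$ and $\pi'$ be the vendor's profits on the old and new bundles, both at the old markups. Adding the buyer's two optimality conditions gives $\alpha\pi'\ge\alpha\pi-2\alpha^2$. So the vendor loses only $o(1)$, uniformly in $\mathbf p$. ∎

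## 3 Additive Valuations

This section assumes no costs. It identifies the two sources of inefficiency.

### 3.1 Finitely Many Budgets

Uncertainty alone does not remove the bad equilibria of [5].

**Theorem 1.** *Suppose $B$ takes $k$ values. There is a constant $C$, depending only on $F$, such that for every $n>k$ some additive market with $n$ items of values in $[1,C]$ has a PNE with $W\le C$. In particular, $\mathrm{PoA}_\infty(F)=\infty$.*

*Proof.* Put $B_0=B$. As long as $B_{j-1}$ is not identically zero, let $p_j$ maximize $p\Pr[B_{j-1}\ge p]$, and put

$$B_j=B_{j-1}-p_j\mathbf 1[B_{j-1}\ge p_j].$$

The price $p_j$ is a positive value taken by $B_{j-1}$. Each step therefore exhausts the money of another budget type, and the process ends after $k'\le k$ steps.

Let $K=2+\max B$. Give item $j\le k'$ the value $K2^{k-j}$ and the price $p_j$. Give every other item value 1 and price $K$.

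After any unilateral deviation, at most one item of value 1 is affordable. Distinct subsets of the first $k'$ items differ in value by at least $K$, which exceeds 1 plus any payment. The buyer therefore scans items $1,\dots,k'$ in order and takes each one she can still afford.

So vendor $j\le k'$ faces the residual budget $B_{j-1}$, and $p_j$ is a best response. Every other vendor finds no money left. This is a PNE, and $C=K2^k$ suffices. ∎

### 3.2 Identical Items and the Gini Coefficient

With a continuum of budgets, a few vendors can no longer exhaust everyone's money. A loss remains because vendors spread their prices to reach buyers of different wealth.

**Theorem 2.** *Fix an atomless $F$ and let $v(S)=|S|$. For any sequence of mixed Nash equilibria with $n\to\infty$, we have $W/v(N)\to1-G$.*

*Proof.* We first find the limiting distribution of prices and then count the items sold.

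**The limiting prices.** The scaled prices $x_i=np_i$ are independent. It suffices to consider a subsequence along which the average of their laws converges weakly to a probability measure $H$ on $[0,\infty]$. For finite $x$, let $s(x)=\int_{[0,x]}x'\,dH(x')$.

Let $x\in(0,\infty)$ not be an atom of $H$, and let $Z_n$ be the total price of the items with $x_i\le x$. Its mean tends to $s(x)$ and its variance is at most $x^2/n$.

For $n>x$, a vendor who deviates to $x/n$ sells whenever $B\ge Z_n+x/n$. Indeed, a bundle without its item can then be improved, either by swapping that item for a dearer one or by adding it. Summing over all vendors and using $R\le\mu$, we get in the limit

$$x\,\bar F(s(x))\le\mu .$$

Since $\bar F$ is continuous, $x\bar F(s(x-))\le\mu$ for every finite $x>0$. Also, $\bar F(s(x))\to0$ as $x\to\infty$.

Let $\xi$ be the quantile function of $H$, let $y_0=H([0,\infty))$, and put $A(y)=\int_0^y\xi$ for $y<y_0$. Since $A(y)\ge s(\xi(y)-)$, we have

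$$\xi(y)\,\bar F(A(y))\le\mu\qquad(0<y<y_0).$$

On the other hand, substituting $b=A(y)$ gives

$$\int_0^{y_0}\xi(y)\bar F(A(y))\,dy=\int_0^{\sup_x s(x)}\bar F(b)\,db=\mu .$$

Hence $y_0=1$, and $\xi(y)\bar F(A(y))=\mu$ for almost every $y$.

**The number of items sold.** Fix $y\in(0,1)$. By independence, the empirical distribution of the $x_i$ converges weakly to $H$ in probability. Thus the $\lceil yn\rceil$ cheapest items are all priced below 1 with probability tending to one, and their total price tends to $A(y)$ in probability.

When they are priced below 1, the buyer takes at least $\lceil yn\rceil$ items exactly if she can afford these. By dominated convergence and (1),

$$\frac Wn=\int_0^1\Pr[\,|X|\ge yn\,]\,dy\ \longrightarrow\ \int_0^1\bar F(A(y))\,dy=\frac1\mu\int_0^1\bar F(A(y))^2\,\xi(y)\,dy=1-G.\qquad∎$$

## 4 Monotone Submodular Valuations

We now show that identical items are the worst case, up to a constant factor.

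**Theorem 3.** *Let $F$ be diffuse and let $v$ be monotone submodular. Every CCE satisfies the following.*

*(a) If there are no costs and $v(N)>0$, then*
$$\frac W{v(N)}\ \ge\ \frac{1-G}{12}-\sqrt{\frac{\varphi m}{v(N)}}.$$

*(b) With arbitrary costs, for every $b\ge0$ with $\mathrm{OPT}(b)>0$,*
$$\frac W{\mathrm{OPT}(b)}\ \ge\ \frac{\bar F(b)^2\,(1-G)}{16}-\sqrt{\frac{\varphi m}{\mathrm{OPT}(b)}}.$$

The difficulty is that each deviating vendor may cause the buyer to rearrange her whole bundle, and in a different way. Submodularity is useful only when all deviators are compared with the same bundle.

We therefore test a deviation to price $q_i$ against the buyer with budget $x+q_i$. She can simply add item $i$ to the bundle of the buyer with budget $x$. If she declines, then either the item adds little to that common bundle or the extra money $q_i$ is very useful. The next lemmas show that money cannot be very useful on average.

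### 4.1 The Marginal Utility of Money

The first lemma is standard.

**Lemma 2.** *Let $h$ be submodular with $h(\emptyset)=0$, and suppose $h(S)\ge h(T)$ for all $T\subseteq S$. There are weights $0\le w_i\le h(\{i\})$, for $i\in S$, such that $w(S)=h(S)$ and $w(T)\le h(T)$ for all $T\subseteq S$.*

*Proof.* Order $S$, and let $w_i$ be the marginal of $i$ with respect to its predecessors. These weights sum to $h(S)$. Submodularity gives $h(\{i\})\ge w_i\ge h(S)-h(S\setminus\{i\})\ge0$. Restricting the order to $T$ can only increase each marginal. ∎

**Lemma 3.** *For any prices $\mathbf p\ge\mathbf c$ and any $0<x\le y$, we have $U(x)\ge\frac xyU(y)-m$.*

*Proof.* Apply Lemma 2 to $h=v-p$ and $S=X(y,\mathbf p)$. Each weight is at most $m$. Taking an $x/y$ fraction of each item of $S$ gives a fractional knapsack solution of price at most $x$ and weight $\frac xyU(y)$.

Some optimal fractional solution has at most one fractional item. Dropping it leaves a set $T$ with $p(T)\le x$ and $h(T)\ge w(T)\ge\frac xyU(y)-m$. ∎

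Now fix a budget level $\beta>0$ with $t=\bar F(\beta)>0$. Let $g=f\cdot\mathbf 1_{[\beta,\infty)}$, which has integral $t$ and total variation at most $D$.

For $q\ge0$, the function $g(\cdot-q)-g$ has integral zero and $L^1$ norm at most $qD$. So every measurable $\psi:\mathbb R\to[0,1]$ satisfies

$$\Big|\int g(x)\,\psi(x+q)\,dx-\int g(x)\,\psi(x)\,dx\Big|\le\frac{qD}2. \tag{3}$$

**Lemma 4.** *Fix $\mathbf p$ and put $z=(U(\beta)+m)/\beta$. For every $q\ge0$,*
$$\int g(x)\,[U(x+q)-U(x)]\,dx\ \le\ q\Big(tz+\frac{mD}2\Big).$$

*Proof.* For $\beta\le x\le y$, two applications of Lemma 3 give

$$U(y)-U(x)\le(y-x)\frac{U(y)}y+m\le z(y-x)+m.$$

For $y\ge\beta$, define $\ell(y)=\inf_{\beta\le x\le y}\{U(x)+z(y-x)\}$. Then $0\le U-\ell\le m$ and $\ell(y+q)-\ell(y)\le zq$.

The function $\ell$ contributes at most $qtz$ to the integral. By (3), the remainder $U-\ell$ contributes at most $mqD/2$. ∎

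The error in Lemma 4 is proportional to $q$, although $U$ is a step function. This lets us sum it over any number of vendors.

### 4.2 The Price of Anarchy

We first obtain an inequality for each budget level, and then average these inequalities.

**Lemma 5.** *Let $F$ be diffuse. Let $\kappa=2$ if there are no costs, and $\kappa=3$ otherwise. For every CCE and every $\beta>0$ with $t=\bar F(\beta)>0$,*

$$\frac t2\,\mathrm{OPT}(\beta)\ \le\ W+2R+\kappa\Big(\frac{\mu\,(u(\beta)+m)}\beta+\frac{\varphi m}t\Big). \tag{4}$$

*Proof.* Assume $\mathrm{OPT}(\beta)>0$, and let $O$ attain it. Apply Lemma 2 to $v-c$ and $O$. This gives weights $0\le w_i\le m$ with $w(O)=\mathrm{OPT}(\beta)$. For a parameter $\lambda>0$, vendor $i\in O$ considers the price

$$q_i=c_i+\lambda w_i .$$

**The rejected vendors.** Fix $\mathbf p$ and $x\ge0$. Let $S=X(x,\mathbf p)$, and let

$$T=T(x)=\{i\in O:\ i\notin X(x+q_i,\,(q_i,\mathbf p_{-i}))\}.$$

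Take $i\in T\setminus S$. After its deviation, the buyer with budget $x+q_i$ can afford $S\cup\{i\}$, which gives her utility $U(x)+v(\{i\}\mid S)-q_i$. The bundle she actually buys omits $i$, so its utility is at most $U(x+q_i)$. Therefore

$$v(\{i\}\mid S)\le q_i+U(x+q_i)-U(x).$$

By Lemma 2, monotonicity and submodularity,

$$w(T)+c(T)\le v(T)\le v(S)+\sum_{i\in T\setminus S}v(\{i\}\mid S).$$

Combining these inequalities and cancelling the costs gives

$$w(T(x))\le v(X(x,\mathbf p))+\lambda w(O)+\sum_{i\in O}[U(x+q_i)-U(x)]. \tag{5}$$

**The profit from deviating.** Let $s_i$ be the probability, over $B$, that $i$ sells at prices $(q_i,\mathbf p_{-i})$. Since $f\ge g$, inequality (3) gives

$$s_i\ge\int g(x)\,\mathbf 1[i\notin T(x)]\,dx-\frac{q_iD}2.$$

Multiply by $w_i\le m$ and sum over $O$. By (5) and Lemma 4,

$$\sum_{i\in O}w_is_i\ \ge\ t(1-\lambda)\,w(O)-\mathbb E_B\,v(X(B,\mathbf p))-q(O)\,(tz+mD). \tag{6}$$

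The prices $q_i$ do not depend on $\mathbf p$, and all profits are nonnegative. The equilibrium conditions therefore give $R\ge\lambda\,\mathbb E_{\mathbf p}\sum_iw_is_i$.

Take any $r>R$ and set $\lambda=2r/(t\,w(O))$. The left side of (6) then has expectation at most $t\,w(O)/2$, and $q(O)=c(O)+2r/t$. Taking expectations in (6) and letting $r\downarrow R$, we obtain

$$\frac t2\,w(O)\le W+2R+\Big(c(O)+\frac{2R}t\Big)\Big(\frac{t\,(u(\beta)+m)}\beta+mD\Big).$$

Finally, $R\le\mu$, and $c(O)\le\beta\le\mu/t$ by Markov's inequality. Hence $c(O)+2R/t\le\kappa\mu/t$. ∎

*Proof of Theorem 3.* We prove both parts together, taking $b=0$ in part (a). Put $\alpha=\bar F(b)^2(1-G)$ and $M=\min\{B,B'\}$. By symmetry and (1),

$$\mathbb E\big[B\bar F(B)\,\mathbf 1[B\ge b]\big]=\tfrac12\,\mathbb E\big[M\,\mathbf 1[M\ge b]\big]\ge\tfrac12\Pr[M\ge b]\,\mathbb E M=\frac{\alpha\mu}2.$$

For $0<\varepsilon\le1$, let $J=\{\beta>b:\bar F(\beta)\ge\varepsilon/2\}$. The variable $\bar F(B)$ is uniform on $[0,1]$, and $\beta\bar F(\beta)\le\mu$ for all $\beta$. Hence

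$$\int_J\frac\beta\mu\,\bar F(\beta)f(\beta)\,d\beta\ \ge\ \frac{\alpha-\varepsilon}2. \tag{7}$$

Multiply (4) by $\beta f(\beta)/\mu$ and integrate over $J$. On $J$ we have $\mathrm{OPT}(\beta)\ge\mathrm{OPT}(b)$. Using (7), (2) and $\varphi\ge1$, we get

$$\frac{\alpha-\varepsilon}4\,\mathrm{OPT}(b)\ \le\ W+2R+\kappa\Big(\bar U+m+\frac{2\varphi m}\varepsilon\Big)\ \le\ (\kappa+1)W+\frac{3\kappa\varphi m}\varepsilon .$$

Let $a=\varphi m/\mathrm{OPT}(b)$, which is positive. If $5\sqrt a>1$, the claimed bounds are negative and there is nothing to prove. Otherwise take $\varepsilon=5\sqrt a$, which gives

$$\frac W{\mathrm{OPT}(b)}\ge\frac\alpha{4(\kappa+1)}-\Big(\frac5{4(\kappa+1)}+\frac{3\kappa}{5(\kappa+1)}\Big)\sqrt a .$$

The coefficient of $\sqrt a$ is below 1 for $\kappa=2$ and for $\kappa=3$. ∎

Lemma 1 and Theorems 2 and 3 now give our characterization.

**Corollary 1.** *For every diffuse budget distribution $F$,*
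$$\frac1{1-G}\ \le\ \mathrm{PoA}_\infty(F)\ \le\ \frac{12}{1-G}.$$

For a budget uniform on $[1-\sigma,1]$, the large-market price of anarchy is thus at most 18 for every $0<\sigma\le1$. At $\sigma=0$ it is infinite. Since Theorem 2 covers every mixed Nash equilibrium, choosing the best one does not avoid the lower bound.

The next example shows that Theorem 3 extends neither to XOS valuations (maxima of additive functions) nor to value net of costs.

**Example 1.** Let $N=\{a,a'\}\cup E$, where $E$ contains $k>2$ items with cost 0 and price 2.

First let $v(S)=\max\{2\cdot\mathbf 1[S\cap\{a,a'\}\ne\emptyset],\ |S\cap E|\}$, which is XOS. Let $a$ and $a'$ have cost and price 0. The buyer obtains utility 2 from either one. If a single vendor deviates to a positive price, every bundle containing its item gives less than 2. So this is a PNE for every $F$, with $W=m=2$ and $v(N)=k$.

Next let $v(S)=k$ if $S$ meets $\{a,a'\}$, and $v(S)=|S|$ otherwise. This valuation is submodular. Let $a$ and $a'$ have cost and price $k-2$, and let $B$ be uniform on $[k,2k]$. The same reasoning gives a PNE. Its value net of costs is 2, although $m=2$ and $\mathrm{OPT}(k)=k$.

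## 5 Markets of Any Size

Theorem 3 needs smaller items as the vendors' knowledge of the budget becomes more precise. We now ask how much precision can be tolerated when items may be large.

**Theorem 4.** *Let $B$ be uniform on $[1-\sigma,1]$ with $0<\sigma\le\frac12$. If $v$ is monotone submodular and $c_i\le1-\sigma$ for all $i$, then every CCE satisfies*
$$\mathrm{OPT}(1)\le O(\min\{n,1/\sigma\})\cdot W.$$
*Conversely, for all such $\sigma$ and all $n\ge2$, some additive market with costs at most $1-\sigma$ has a PNE with $\mathrm{OPT}(1-\sigma)\ge\Omega(\min\{n,1/\sigma\})\cdot W$.*

*Proof.* **Upper bound.** We first show that $W\ge m/8$. Suppose otherwise, and let $v(\{i\})-c_i=m$. Vendor $i$ considers the price $c_i+\delta$, where $\delta=\frac12\min\{1-c_i,m\}$.

This price is at most $1-\sigma/2$, so it is affordable with probability at least $\frac12$. The item alone gives utility at least $m/2$, so it sells whenever it is affordable and $U(B,\mathbf p)<m/2$. By Markov's inequality, $\Pr[U(B,\mathbf p)\ge m/2]<\frac14$. The equilibrium profit of $i$ therefore exceeds $\delta/4$.

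If $\delta=m/2$, this contradicts $R\le W$. Otherwise each sale earns at most $1-c_i=2\delta$, so $i$ sells with probability above $\frac18$. Then $W\ge v(\{i\})/8\ge m/8$, again a contradiction.

Since $\mathrm{OPT}(1)\le nm$, we get $\mathrm{OPT}(1)\le8nW$.

Next apply Lemma 5 with $\beta=1-\sigma$. Here $t=1$, $u(\beta)\le\bar U$, $\mu/\beta\le\frac32$ and $\varphi\le2/\sigma$. Thus

$$\tfrac12\,\mathrm{OPT}(1-\sigma)\le6W+9m/\sigma .$$

Lemma 3 at prices $\mathbf c$ gives $\mathrm{OPT}(1)\le2(\mathrm{OPT}(1-\sigma)+m)$. Since $m\le8W$, this is $O(W/\sigma)$.

**Lower bound.** Item 1 has value 4, cost 0 and price $1-\sigma$. There are $k=\min\{n-1,\lfloor1/(2\sigma)\rfloor\}$ items of value 2, cost $\sigma$ and price 2. Any remaining items have value 0, cost 0 and price 2.

Vendor 1 is a monopolist, and $1-\sigma$ maximizes $p\bar F(p)$. An item of value 2 priced above its cost cannot be bought together with item 1, and the buyer prefers item 1 to it. An item of value 0 never sells at a positive price. So this is a PNE with $W=4$, while $\mathrm{OPT}(1-\sigma)\ge3k/2$. ∎

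## 6 Many Items per Vendor and Differing Valuations

We now turn to the general model proposed at the end of [5], with unlimited supply and no costs. The $n$ items are partitioned into nonempty inventories $I_1,I_2,\dots$. Vendor $k$ prices each item of $I_k$ and collects the revenue from all of them.

The valuation is also private. It is drawn from a finitely supported distribution over monotone submodular functions, independently of the budget and the prices. We assume that all these functions agree on $v(N)$, and normalize $v(N)=1$. In this section $m$ is the largest value of any inventory to any buyer. The quantities $W$, $R$, $u$ and $\bar U$ are now averaged over $v$ as well.

**Theorem 5.** *In this model, let $F$ be diffuse and let $L=\lfloor\log_2(4n^2)\rfloor+2$. Every CCE satisfies*
$$W\ \ge\ \frac{1-G}{40L^2}-\frac{5L\varphi m}{1-G}.$$

A multi-item vendor cannot tell which of its items a buyer wants, or how many. It will therefore try a random uniform price. In the analysis, each doubling of that price is offset by a small increase in the budget.

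*Proof.* Fix $\beta$, $t$ and $g$ as in Section 4, and let $\lambda>0$. Put $\tau_j=2^j\lambda/(4n^2)$ for $j=0,\dots,L-1$. Each vendor considers choosing $j$ uniformly at random and pricing all of its items at $\tau_j$.

Fix $v$ and $\mathbf p$. Apply Lemma 2 to the submodular function $K\mapsto v(\bigcup_{k\in K}I_k)$. This gives vendor weights $0\le w_k\le m$ that sum to 1. Call $k$ *heavy* if $w_k\ge1/(4n)$. The heavy vendors have total weight at least $3/4$. For heavy $k$, put $\delta_k=\lambda w_k$, so that

$$n\tau_0\le\delta_k<\tau_{L-1}.$$

**The rejected vendors.** Consider a heavy vendor $k$ and write $\delta=\delta_k$. When it posts $\tau_j$, let $U_j(b)$ be the utility of the buyer with budget $b$, and let $e_j(b)$ be her payment to $k$. Put $k$ in $T(x)$ if

$$e_j(x+(j+1)\delta)\le\delta\qquad\text{for all }j=0,\dots,L-1.$$

Suppose $k\in T(x)$, and let $S=X(x,\mathbf p)$. At price $\tau_0$, the bundle $S\cup I_k$ costs at most $p(S)+\delta$. Hence

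$$U_0(x+\delta)\ge U(x)+v(I_k\mid S)-\delta .$$

For $j<L-1$, doubling $\tau_j$ raises the price of the bundle chosen at budget $x+(j+1)\delta$ by at most $\delta$. Hence

$$U_{j+1}(x+(j+2)\delta)\ge U_j(x+(j+1)\delta)-\delta .$$

At the last step the buyer pays $k$ at most $\delta<\tau_{L-1}$, so she buys nothing from it. Hence $U_{L-1}(x+L\delta)\le U(x+L\delta)$. Chaining these inequalities gives

$$v(I_k\mid S)\le L\delta+U(x+L\delta)-U(x).$$

As in (5), Lemma 2, monotonicity and submodularity now give

$$w(T(x))\le v(X(x,\mathbf p))+\lambda L+\sum_{k\text{ heavy}}[U(x+L\delta_k)-U(x)]. \tag{8}$$

**The revenue from deviating.** Apply (3) with the shifts $(j+1)\delta_k$. The expected revenue of a heavy vendor's deviation is at least

$$\frac{\delta_k}L\sum_j\Pr[e_j(B)>\delta_k]\ \ge\ \frac{\lambda w_k}L\Big(\int g(x)\,\mathbf 1[k\notin T(x)]\,dx-\frac{L^2\lambda w_kD}2\Big).$$

Lemmas 3 and 4 remain valid for the present, larger $m$. Sum over the heavy vendors, using (8), Lemma 4 and $\sum_kw_k^2\le m$. The deviations depend on neither $v$ nor $\mathbf p$, so averaging over both gives

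$$R\ \ge\ \frac\lambda L\Big[\frac{3t}4-W-\lambda L\Big(t+\frac{t\,(u(\beta)+m)}\beta+LmD\Big)\Big].$$

Set $\lambda=4Lr/t$ and let $r\downarrow R$. We obtain

$$\frac t2\le W+4L^2R\Big(1+\frac{u(\beta)+m}\beta+\frac{LmD}t\Big).$$

Multiply by $\beta f(\beta)/\mu$ and integrate over the set $J$ of (7), with $b=0$. By (2),

$$\frac{1-G-\varepsilon}4\le W+4L^2\Big(R+\bar U+m+\frac{2L\varphi m}\varepsilon\Big)\le5L^2W+\frac{12L^3\varphi m}\varepsilon .$$

Taking $\varepsilon=(1-G)/2$ completes the proof. ∎

One logarithmic factor is unavoidable. It is already present for a multi-item monopolist without a budget [2], and it survives replication.

**Example 2.** Take $d$ vendors with $d$ items each. Before normalization, let $v(S)=\sum_kH_{|S\cap I_k|}$, where $H_j$ is the $j$th harmonic number. Let $B$ be uniform on $[v(N),2v(N)]$, so that the budget never binds.

A vendor who sells $j$ items charges at most $1/j$ for each, and so earns at most 1. Pricing every item at 1 is therefore a PNE under the tie-breaking rule of Lemma 1. It obtains a $1/H_d=\Theta(1/\log n)$ fraction of $v(N)$, although each inventory is worth only a $1/d$ fraction.

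## 7 Conclusion and Future Work

Budgets harm price competition in two different ways. When only finitely many budgets are possible, a few vendors can absorb all the money, and the loss grows with the market. When budgets are diffuse, the worst loss in large zero-cost submodular markets is determined, up to a constant factor, by how unequal the budgets are. This gives general support to the observation in [5] that a buyer may do better by not disclosing her budget.

Several gaps remain. We have not found the exact constant in Corollary 1. In particular, we do not know whether mixed Nash equilibria of all large additive markets obtain at least a $1-G-o(1)$ fraction of the welfare. The lower bound in Theorem 4 uses costs, and without costs the dependence on $\sigma$ may be much milder.

In the general model, our bounds leave a gap between $\log n$ and $\log^2n$. It would also be valuable to allow correlation between valuations and budgets, and to let buyers compete for a limited supply.
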